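# ZipMoE Beats Low-Rank Factorization in the Worst Case: A Marchenko–Pastur Bound for Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

ZipMoE rescales the $K\times K$ blocks of a rank-$r$ matrix. Its least squares test error is known to be at most that of low-rank factorization, but the size of the improvement has been determined only for targets with special patterns of zero blocks. We prove a quantitative bound for every target. For large $K$, ZipMoE-I captures, up to a factor $1-\varepsilon$, at least the fraction of energy that the truncated SVD captures from a large Gaussian matrix. The required $K$ depends only on $\varepsilon$. For square matrices at half rank, this lowers the worst-case relative test error from $0.5$ to below $0.11$. At small rank, the worst-case captured energy is $(1+\sqrt\gamma)^2+o(1)$ times that of low-rank factorization, where $\gamma\le 1$ is the aspect ratio. We prove that this constant, which is $4$ for square layers, is optimal for all three ZipMoE variants. We also give an explicit bound for square layers and every $K\ge2$.

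## 1 INTRODUCTION

Structured weight matrices reduce the memory and computation that neural networks require. The standard example is low-rank factorization. A rank-$r$ matrix can capture a fraction $r/d$ of the energy (the squared Frobenius norm) of any $d\times d$ target, and it captures no more of an orthogonal target. Can a negligible number of extra parameters improve this guarantee?

Chen et al. (2026) proposed ZipMoE, whose simplest variant multiplies each of the $K^2$ blocks of a low-rank matrix by its own scalar. Their Theorem 2 shows that its test error never exceeds the low-rank error, and bounds it from below by blockwise singular value tails. It evaluates the error for two families of targets, both with fewer than $2K$ nonzero blocks. For a general target, the only upper bound is the low-rank error itself.

We remove the assumptions on the target. Our contributions are the following:

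- We replace the worst-case guarantee $r/d$ by the Marchenko–Pastur energy curve. For large $K$, the bound holds uniformly over all targets, dimensions and ranks, and it uses only the mixing weights $-1,0,1$.
- We prove a matching bound at small rank for ZipMoE-I, II and III. This determines their worst-case advantage over low-rank factorization, including the constant.
- We prove an explicit bound for square layers and every $K$. We also show that every permutation matrix can be fitted with small relative error at a small relative rank.

Section 2 discusses earlier work and Section 3 states the results. Sections 4 and 5 give conclusions and open problems. The proofs are in Appendices A and B.

## 2 RELATED WORK

**Parameter-Efficient Structured Matrices.** The closest work is Chen et al. (2026), whose model and error measure we adopt. The block form of ZipMoE-II also appears in BLAST (Lee et al., 2024) and BoRA (2025). Analyses of these and related layers establish inclusions between matrix classes, larger attainable ranks, or gaps on selected targets (see also Liu et al., 2026). We know of no earlier guarantee for ZipMoE or BLAST that holds for all targets and improves the worst case of low-rank factorization.

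**Random Matrices.** We use the matrix Dyson equation (Helton et al., 2007; Ajanki et al., 2019). Our phase variables come from the balanced polar decomposition of Ajanki et al. (2019). The logarithmic potential formula is of a standard type (Hachem et al., 2007). The new step is Lemma 2: among all centered covariance structures, the Marchenko–Pastur law has the heaviest normalized singular value tails. The optimality proof uses Bandeira et al. (2023) and Lehner (1999), together with a covering argument based on Warren (1968) and Dudley (1978).

**Masks and Induced Matchings.** Alon et al. (2012) constructed nearly complete graphs that decompose into large induced matchings. Lemma 3 is a binary version of their construction. We use it to let many blocks share one unit of rank. Musco et al. (2021) exploit the combinatorial structure of a prescribed mask in low-rank approximation, whereas here the mask is ours to choose.

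## 3 MAIN RESULT

### 3.1 Model Description

**ZipMoE Variants.** Let $K$ divide $d_1$ and $d_2$, and cut each $d_2\times d_1$ matrix into $K\times K$ equal blocks. A ZipMoE matrix has blocks $U_iA_{ij}V_j$, where $U_i\in\mathbb R^{d_2/K\times r}$ and $V_j\in\mathbb R^{r\times d_1/K}$. The variants differ in the form of $A_{ij}$ and in the number $P$ of mixing parameters:

- **ZipMoE-I**: $A_{ij}=a_{ij}I_r$, and $P=K^2$.
- **ZipMoE-II**: $A_{ij}$ is diagonal, and $P=K^2r$.
- **ZipMoE-III**: $A_{ij}$ is diagonal plus rank at most one, and $P=3K^2r$.

Each class contains the previous one. We write $A\odot L$ for the matrix with blocks $a_{ij}L_{ij}$, and use this notation for other block partitions as well. Thus ZipMoE-I consists of the matrices $A\odot L$ with $\operatorname{rank}L\le r$.

**Notation.** Put $n=\min\{d_1,d_2\}$, $d=\max\{d_1,d_2\}$, $\gamma=n/d$ and $\lambda_\gamma=(1+\sqrt\gamma)^2$. The operator norm is $\|\cdot\|$. We set
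$$\operatorname{top}_k(Y)=\sum_{l\le k}\sigma_l^2(Y),\qquad \operatorname{tail}_k(Y)=\sum_{l>k}\sigma_l^2(Y).$$

**The Gaussian Baseline.** The Marchenko–Pastur law $\mathrm{MP}_\gamma$ has mean $1$ and density
$$\frac{\sqrt{(\lambda_\gamma-x)(x-(1-\sqrt\gamma)^2)}}{2\pi\gamma x}\quad\text{on }[(1-\sqrt\gamma)^2,\lambda_\gamma].$$
Let $x_\gamma(u)$ be the point that has mass $u$ to its right, and define
$$\Gamma_\gamma(\rho)=\int_0^\rho x_\gamma(u)\,du .$$
This is the limiting fraction of energy in the top $\rho n$ singular values of a standard Gaussian matrix (Marchenko and Pastur, 1967). The function $\Gamma_\gamma$ is concave, increasing and $4$-Lipschitz. Moreover,
$$\rho\le\Gamma_\gamma(\rho)\le\lambda_\gamma\rho,\qquad \lim_{\rho\to0}\frac{\Gamma_\gamma(\rho)}{\lambda_\gamma\rho}=1\ \text{ uniformly in }\gamma\in(0,1].\tag{1}$$
For small $\gamma$, uniformity follows from the two inequalities. For $\gamma\in[\gamma_0,1]$, it holds because the mass of $[(1-\varepsilon)\lambda_\gamma,\lambda_\gamma]$ is positive and continuous in $\gamma$.

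### 3.2 Expressivity Analysis

The mixing weights help in two ways. Signs concentrate the spectrum of a matrix whose blocks all have small norm. Zeros allow the large singular values of the blocks to be stored at almost no cost in rank.

**Theorem 1** (Expressivity of signs and masks, proof in Appendix A). *Fix $\gamma_0\in(0,1]$ and consider $d_2\times d_1$ matrices with $\gamma\ge\gamma_0$.*

*(i)* Signs: *For every $\varepsilon\in(0,1)$ there is $\tau>0$ with the following property. Let $F$ be cut into blocks by arbitrary partitions of its rows and columns. Suppose that $\|F\|_F^2\le n$ and that every block has operator norm at most $\tau$. Then for every integer $0\le k\le n$ there is an array $S$ of signs, one per block, such that*
$$\operatorname{tail}_k(S\odot F)\le\big(1-\Gamma_\gamma(k/n)+\varepsilon\big)n .$$

*(ii)* Masks: *For all $\delta,\tau>0$ there is $K_1$ with the following property. Let $K\ge K_1$ and $\|W\|_F^2=n$. One can merge the block rows and the block columns into groups, which cut $W$ into superblocks, declare some superblocks masked, and write $W=D+B+F+H$ so that:*

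- *(a) $D$ is the restriction of $W$ to the masked superblocks, and $\|D\|_F^2\le\delta n$. The matrices $B$, $F$ and $H_t$ below vanish on these superblocks.*
- *(b) $B$ is supported on a union of at most $\delta n$ rows and columns.*
- *(c) Each superblock of $F$ is either zero or consists of the SVD terms of the same superblock of $W$ that have singular value at most $\tau$.*
- *(d) $H=H_1+\dots+H_T$ with $T\le\delta n$. The $H_t$ are orthogonal to one another and to $W-H$. For all superblock signs $S$, each $S\odot H_t$ agrees outside the masked superblocks with a matrix of rank at most one.*

**Remark 1.** Item (i) does not say that the spectrum of $S\odot F$ is close to the Marchenko–Pastur law. In general it is not, since the blocks may have arbitrary internal structure. It says that no internal structure makes the tail appreciably heavier.

### 3.3 Theoretical Comparison: Least Squares Regression

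For a target $W$ and an input $x\sim\mathcal N(0,I_{d_1})$, a matrix $\hat W$ has test error $\mathbb E\|\hat Wx-Wx\|_2^2=\|\hat W-W\|_F^2$. Following Chen et al. (2026), let $R_{\rm LR}(W)$ and $R_{\text{NM-X}}(W)$ be its infima over matrices of rank at most $r$ and over ZipMoE-X matrices, respectively. By the Eckart–Young theorem,
$$\inf_{W\ne0}\Big(1-\frac{R_{\rm LR}(W)}{\|W\|_F^2}\Big)=\frac rn .\tag{2}$$

**Theorem 2** (Main theorem, proof in Appendix B). *Let $1\le r\le n$ and $\rho=r/n$.*

*(i)* Universal Bound: *For every $\varepsilon\in(0,1)$ there is $K_0$, depending only on $\varepsilon$, such that for all $K\ge K_0$ and all $W\in\mathbb R^{d_2\times d_1}$,*
$$R_{\text{NM-I}}(W)\le\big(1-(1-\varepsilon)\Gamma_\gamma(\rho)\big)\|W\|_F^2 .$$
*Mixing weights in $\{-1,0,1\}$ suffice.*

*(ii)* Optimal Constant: *Let $\mathrm X\in\{\mathrm{I,II,III}\}$. Along any sequence with $K\to\infty$, $Kr\log^3d=o(n)$ and $P=o(rd)$,*
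$$\inf_{W\neq0}\Big(1-\frac{R_{\text{NM-X}}(W)}{\|W\|_F^2}\Big)=(1+o(1))\,(1+\sqrt\gamma)^2\,\frac rn .$$

*(iii)* Every $K$: *If $d_1=d_2$, then for all $K\ge2$ and all $W\neq 0$,*
$$1-\frac{R_{\text{NM-I}}(W)}{\|W\|_F^2}\ge\frac{4\rho}{1+8\rho+\sqrt{1+8/K+16K\rho}} .$$

**Corollary 1.** *For every $\varepsilon>0$ there is $K_1$ such that, if $K\ge K_1$ and $\varepsilon d\le r\le d$, every $d\times d$ permutation matrix has $R_{\text{NM-I}}\le\varepsilon d$, whereas $R_{\rm LR}=d-r$.*

*Proof of Corollary 1.* Apply Theorem 1(ii) with $\tau=1/2$ and $\delta=\varepsilon/2$. Submatrices of a permutation matrix have singular values in $\{0,1\}$, so $F=0$. Put weight $0$ on the masked superblocks and weight $1$ elsewhere. By (b) and (d), this represents $B+H$ with rank at most $\varepsilon d$. The error is $\|D\|_F^2\le \varepsilon d$. □

Table 1 evaluates Theorem 2(i) for square layers. In this case the curve is parameterized by $\rho=(\phi-\sin\phi)/\pi$ and $\Gamma_1=(\phi-\sin\phi\cos\phi)/\pi$, for $\phi\in[0,\pi]$.

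| $r/d$ | $1/16$ | $1/8$ | $1/4$ | $1/2$ |
|---|---|---|---|---|
| From $R_{\text{NM-I}}\le R_{\rm LR}$ (Chen et al., 2026) | 0.938 | 0.875 | 0.750 | 0.500 |
| Theorem 2(i), as $K\to\infty$ | 0.790 | 0.624 | 0.377 | 0.106 |

Table 1: Upper bounds on the worst-case relative test error of ZipMoE-I, rounded to three decimals.

Since $K_0$ does not depend on the dimensions, a bounded number of extra parameters gives this improvement at every scale. In Item (ii), the condition $P=o(rd)$ says that the mixing parameters are negligible next to the $(d_1+d_2)r$ parameters of the factors. The comparison with (2) is therefore at asymptotically equal budgets.

Chen et al. (2026) obtain a $K$-fold gain for the identity matrix. Item (ii) shows that the gain available for every square target is asymptotically exactly fourfold. For small $K$, Item (iii) gives gains exceeding $1.23$, $1.46$, $1.65$ and $1.79$ at $K=2,4,8,16$, as $\rho\to0$.

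## 4 CONCLUSION

With enough blocks, ZipMoE-I makes every matrix essentially as compressible as a Gaussian matrix is under the truncated SVD. At small rank, its worst-case advantage over low-rank factorization is the factor $(1+\sqrt\gamma)^2$. The richer mixers of ZipMoE-II and III do not increase this factor while their overhead remains negligible.

## 5 LIMITATIONS AND FUTURE WORK

The proof of Theorem 2(i) uses compactness and gives no explicit value of $K_0$. Only Item (iii) gives a guarantee at a specified $K$. Optimality is proved only in the regime of Item (ii), and we do not know whether $\Gamma_\gamma$ is the exact worst-case curve when $r$ is proportional to $n$. As in Chen et al. (2026), the errors are population optima under isotropic inputs. We make no claim about what gradient-based training attains.

## References

Ajanki, O., Erdős, L., and Krüger, T. (2019). Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields*, 173.

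Alon, N., Moitra, A., and Sudakov, B. (2012). Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.*, 234.

BoRA (2025). BoRA: Towards more expressive low-rank adaptation with block diversity. arXiv:2508.06953.

Chen, L., Axiotis, K., Fu, G., Wang, K., Bateni, M., and Mirrokni, V. (2026). ZipMoE: A theoretically-grounded mixture of experts approach for parameter-efficient deep learning. In *AISTATS*.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.*, 6.

Hachem, W., Loubaton, P., and Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.*, 17.

Helton, J. W., Rashidi Far, R., and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*

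Lee, C., Kwon, S. M., Qu, Q., and Kim, H.-S. (2024). BLAST: Block-level adaptive structured matrices for efficient deep neural network inference. In *NeurIPS*.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121.

Liu, Y., et al. (2026). SMoA: Spectrum modulation adapter for parameter-efficient fine-tuning. arXiv:2605.21147.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.*, 1.

Musco, C., Musco, C., and Woodruff, D. P. (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. In *ITCS*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.

## A PROOF OF THEOREM 1

Item (i) needs two auxiliary results. The first is a scalar inequality. Throughout, $\operatorname{arccot}$ takes values in $(0,\pi)$.

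**Lemma 1.** *Let $\vartheta_1,\vartheta_2>0$ with $\vartheta_1+\vartheta_2<\pi$. Put $a_i=\cot\vartheta_i$, $b=a_1a_2-1$, and*
$$\ell(\theta)=\sin2\theta-b\big(\theta-\tfrac12\sin2\theta\big).$$
*For $\{i,j\}=\{1,2\}$, define*
$$\alpha_i=a_j-b\vartheta_i,\qquad h_i(c)=(1+c^2)\big(\alpha_i-\ell(\operatorname{arccot}c)\big)-(a_j-a_i),\qquad\psi_i=h_i\mathbf 1_{[a_i,\infty)} .$$
*Then $h_i(a_i)=0$, and $\psi_i$ is nonnegative, nondecreasing and convex. For all real $c$,*
$$h_i(c)\ge\psi_i(c)-\psi_j(-c).\tag{3}$$

*Proof.* Note that $a_1+a_2>0$. With $\theta=\operatorname{arccot}c$,
$$\begin{aligned}h_i&=(1+c^2)(\alpha_i+b\theta)-(2+b)c-(a_j-a_i),& h_i'&=2c(\alpha_i+b\theta)-2a_1a_2,\\ h_i''&=2\alpha_i+2b(\theta-\sin\theta\cos\theta),& h_i'''&=-4b/(1+c^2)^2 .\end{aligned}$$
Hence $h_i(a_i)=h_i'(a_i)=0$ and $h_i''(a_i)=2(a_1+a_2)/(1+a_i^2)>0$.

*Case 1: $b\ge0$.* Then $a_1,a_2>0$, and $\alpha_i=a_j(1-\vartheta_i\cot\vartheta_i)+\vartheta_i>0$. So $h_i$ is convex with minimum $0$ at $a_i$, and all the claims follow.

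*Case 2: $b<0$.* Now $h_i''$ is increasing, so $h_i$ is convex and increasing on $[a_i,\infty)$. This gives the properties of $\psi_i$, and it gives (3) for $c\ge a_i$.

Put $\vartheta_3=\pi-\vartheta_1-\vartheta_2$. The addition formula for the cotangent gives $b=-(a_1+a_2)\cot\vartheta_3$. Therefore
$$h_i(c)+h_j(-c)=(1+c^2)(\alpha_1+\alpha_2+b\pi)=(1+c^2)(a_1+a_2)(1-\vartheta_3\cot\vartheta_3)>0 .$$
This proves (3) for $c\le-a_j$, and shows that $h_i(-a_j)>0$.

Finally, $h_i'$ is strictly convex and vanishes at $a_i$ with positive slope. On $(-\infty,a_i)$ it therefore changes sign at most once, from positive to negative. So on $[-a_j,a_i]$ we have $h_i\ge\min\{h_i(-a_j),h_i(a_i)\}=0$, which is (3) on that interval. □

**The Dyson equation.** Let $F_e$ be finitely many real $n\times d$ matrices, let $N=n+d$, and set
$$J_e=\begin{pmatrix}0&F_e\\F_e^\top&0\end{pmatrix},\qquad\mathcal S(Y)=\sum_eJ_eYJ_e .$$
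We use the following result (Helton et al., 2007; Ajanki et al., 2019, Section 2.1 and Proposition 2.1, with the sign of $M$ reversed). For $\operatorname{Im}z>0$, the equation
$$M^{-1}=zI-\mathcal S(M)\tag{4}$$
has a unique solution with $\operatorname{Im}M\prec0$. It has the form $M(z)=\int(z-x)^{-1}\mathsf V(dx)$, where $\mathsf V$ is a compactly supported positive semidefinite matrix measure of total mass $I$.

By uniqueness, $M$ commutes with $\operatorname{diag}(I_n,-I_d)$, and $M(-\bar z)=-M(z)^*$. Thus $M=\operatorname{diag}(M_1,M_2)$, and
$$\tfrac1n\operatorname{tr}M_1(z)=\int(z-x)^{-1}\mu(dx)$$
for a symmetric probability measure $\mu$. Expanding (4) at infinity gives $\int x^2d\mu=\frac1n\sum_e\|F_e\|_F^2$. For $u\in(0,1)$, define the quantile
$$Q_\mu(u)=\inf\{t\ge0:\mu(|x|>t)\le u\}.$$

**Lemma 2.** *The ratio $Q_\mu(u)^2/x_\gamma(u)$ is nonincreasing in $u$. Consequently, for $\rho\in[0,1]$,*
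$$\int_\rho^1Q_\mu(u)^2\,du\le\big(1-\Gamma_\gamma(\rho)\big)\int x^2d\mu .$$

*Proof.* Let $\nu=\operatorname{tr}\mathsf V$. The traces of the two diagonal corners of $zM-I=\mathcal S(M)M$ are equal, so $z\operatorname{tr}M_1-n=z\operatorname{tr}M_2-d$. Hence $\nu=2n\mu+(d-n)\delta_0$. For $t>0$, put
$$\mathcal N(t)=\nu((t,\infty))=n\,\mu(|x|>t).$$

*Step 1: phases.* Fix $t>0$ and let $z=t+i\eta$. In each corner, diagonalize $\operatorname{Re}M$ and $-\operatorname{Im}M\succ0$ simultaneously by a congruence. This gives
$$M=\sum_{k=1}^Ne^{-i\theta_k}w_kw_k^*,\qquad\theta_k\in(0,\pi).$$
Here $(w_k)$ is a basis of $\mathbb C^N$, with $w_k\in\mathbb C^n\oplus0$ for $k\le n$ (side 1) and $w_k\in0\oplus\mathbb C^d$ for $k>n$ (side 2).

The numbers $\kappa_{kl}=\sum_e|w_k^*J_ew_l|^2$ are symmetric and nonnegative, and they vanish when $k$ and $l$ are on the same side. Since $w_k^*M^{-1}w_k=e^{i\theta_k}$, Equation (4) gives
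$$e^{i\theta_k}+\sum_l\kappa_{kl}e^{-i\theta_l}=z\|w_k\|^2 .$$
Put $s_k=\sin\theta_k$, $c_k=\cot\theta_k$, $f_{kl}=\kappa_{kl}s_ks_l$ and $y_k=s_k\|w_k\|^2>0$. Multiplying by $s_k$ and taking imaginary and real parts yields
$$s_k^2-\sum_lf_{kl}=\eta y_k,\qquad s_k^2c_k+\sum_lf_{kl}c_l=ty_k .\tag{5}$$

*Step 2: the density and the counting function.* Let $\omega=\eta\operatorname{Re}\operatorname{tr}M=\eta\sum_ky_kc_k$. The integral representation shows that $|\omega|\le N/2$. By dominated convergence, $\omega\to0$ as $\eta\to0$.

The first equation in (5) gives $\sum_{k,l}f_{kl}c_l=\frac12\sum_k\sin2\theta_k-\omega$. Summing the second equation then gives
$$-t\operatorname{Im}\operatorname{tr}M=t\sum_ky_k=\sum_k\sin2\theta_k-\omega .\tag{6}$$
In particular, $\sum_ky_k\le2N/t$ for all $\eta>0$. So $\nu$ has a locally bounded density $g$ on $(0,\infty)$.

Next, with principal logarithms,
$$\int\log(z-x)\,\nu(dx)=-\operatorname{tr}\log M+\tfrac12\operatorname{tr}\big(M\mathcal S(M)\big).\tag{7}$$
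Indeed, by (4) the derivative of the right side is $\operatorname{tr}\big(M'(2\mathcal S(M)-zI)\big)$. Differentiating $z\operatorname{tr}M=N+\operatorname{tr}(M\mathcal S(M))$ shows that this equals $\operatorname{tr}M$. Both sides of (7) are $N\log z+o(1)$ as $z\to i\infty$.

We have $\operatorname{Im}\operatorname{tr}\log M=-\sum_k\theta_k$. To see this, deform $(w_k)$ to the standard basis within the connected group $GL_N(\mathbb C)$. The eigenvalues of $\sum_k e^{-i\theta_k}w_kw_k^*$ stay in the open lower half-plane, and the argument of its determinant is constant. Also,
$$\operatorname{Im}\operatorname{tr}(M\mathcal S(M))=-\sum_{k,l}f_{kl}(c_k+c_l)=2\omega-\sum_k\sin2\theta_k.$$
Take imaginary parts in (7), and apply Stieltjes inversion to (6). For almost every $t>0$ we obtain
$$\pi\mathcal N(t)=\lim_{\eta\to0}\sum_k\big(\theta_k-\tfrac12\sin2\theta_k\big),\qquad\pi tg(t)=\lim_{\eta\to0}\sum_k\sin2\theta_k .\tag{8}$$

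*Step 3: the reference law.* Let $\mathcal N_0(t)=n\,\mathrm{MP}_\gamma((t^2/d,\infty))$ and $t_\pm=\sqrt d\pm\sqrt n$. On $(t_-,t_+)$,
$$g_0(t):=-\mathcal N_0'(t)=\frac{\sqrt{(t_+^2-t^2)(t^2-t_-^2)}}{\pi t}.$$
For $t_0$ in this interval, form the triangle with sides $\sqrt n,\sqrt d,t_0$. Let $\vartheta_1$ and $\vartheta_2$ be the angles opposite $\sqrt d$ and $\sqrt n$, respectively. By Heron's formula,
$$\pi g_0(t_0)=2\sqrt n\sin\vartheta_1=2\sqrt d\sin\vartheta_2 .$$
This is the length of the common chord of two circles of radii $\sqrt n$ and $\sqrt d$ whose centers are $t_0$ apart. It is also the rate at which the area common to the two discs decreases with $t_0$. That area vanishes at $t_+$, so it equals $\pi\mathcal N_0(t_0)$. Using also $t_0=\sqrt n\cos\vartheta_1+\sqrt d\cos\vartheta_2$, we get
$$\begin{aligned}\pi\mathcal N_0(t_0)&=n\big(\vartheta_1-\tfrac12\sin2\vartheta_1\big)+d\big(\vartheta_2-\tfrac12\sin2\vartheta_2\big),\\ \pi t_0g_0(t_0)&=n\sin2\vartheta_1+d\sin2\vartheta_2 .\end{aligned}\tag{9}$$

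*Step 4: comparison.* Fix $t$ satisfying (8) with $0<\mathcal N(t)<n$. Choose $t_0$ with $\mathcal N_0(t_0)=\mathcal N(t)$, and apply Lemma 1 to the angles of Step 3. The implied constants below do not depend on $\eta$.

Let $k$ be on side $i=i(k)$, and let $j$ be the other side. Place mass $f_{kl}/s_k^2$ at each $c_l$, and mass $\eta y_k/s_k^2$ at $0$. By (5), this is a probability measure with mean at least $-c_k$. Monotonicity of $\psi_j$ and Jensen's inequality give
$$s_k^2\psi_j(-c_k)\le\sum_lf_{kl}\psi_j(c_l)+\eta y_k\psi_j(0).$$
Sum over $k$, and use $\sum_kf_{kl}\le s_l^2$, $\psi_j\ge0$ and $\sum_ky_k\le2N/t$. Together with (3), this gives
$$-O(\eta)\le\sum_ks_k^2h_{i(k)}(c_k)=n\alpha_1+d\alpha_2-\sum_k\ell(\theta_k)-(a_2-a_1)\Big(\sum_{k\le n}s_k^2-\sum_{k>n}s_k^2\Big).$$
The last bracket is $O(\eta)$, by (5) and the symmetry of $f$. Moreover, $h_i(a_i)=0$ and $n\sin^2\vartheta_1=d\sin^2\vartheta_2$ imply $n\alpha_1+d\alpha_2=n\ell(\vartheta_1)+d\ell(\vartheta_2)$. Hence
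$$\sum_k\ell(\theta_k)\le n\ell(\vartheta_1)+d\ell(\vartheta_2)+O(\eta).$$
Let $\eta\to0$ and use (8) and (9). The terms containing $b$ cancel, leaving
$$tg(t)\le t_0g_0(t_0).\tag{10}$$

*Step 5: integration.* The function $\varphi=\mathcal N_0^{-1}\circ\mathcal N$ is locally Lipschitz on the interval where $0<\mathcal N<n$. By (10), $\varphi'(t)=g(t)/g_0(\varphi(t))\le\varphi(t)/t$ almost everywhere. So $t/\varphi(t)$ is nondecreasing.

If $Q_\mu(u)>0$, then $\mathcal N(Q_\mu(u))=nu$, and so $\varphi(Q_\mu(u))^2=d\,x_\gamma(u)$. Since $Q_\mu$ is nonincreasing, the first claim follows. The average of the nonincreasing ratio $Q_\mu^2/x_\gamma$ under the probability measure $x_\gamma(u)\,du$ is no larger on $[\rho,1]$ than on $[0,1]$. This is the second claim. □

**Proof of Item (i).** After transposing if necessary, $F$ is $n\times d$. Let $F_e$ be its blocks, padded with zeros. Define $\mathcal S$, $M$ and $\mu$ as above. In Steps 1 and 2 we assume in addition that $\|\mathcal S(I)\|\le\beta^2$ for a fixed $\beta\ge1$.

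*Step 1: random signs.* Choose independent uniform signs $S_e$. Put $X=\sum_eS_eJ_e$ and $G=(zI-X)^{-1}$, where $\eta=\operatorname{Im}z\ge2\beta$.

Index the parts of both partitions by $u,v,w$, and let $N_v$ be the size of part $v$. Then $X_{uv}=S_{uv}F_{uv}$, with $S_{vu}=S_{uv}$, $F_{vu}=F_{uv}^\top$, and $F_{uv}=0$ for parts on the same side. By uniqueness in (4), $M$ is invariant under conjugation by signs that are constant on parts. So $M$ is block diagonal with respect to the parts.

Let $\hat G=\operatorname{blockdiag}(G_{vv})$, and let $G^{(v)}$ be the resolvent of $X$ with part $v$ deleted. The Schur complement formula gives
$$\hat G^{-1}=zI-\mathcal S(\hat G)-\Delta-\Delta',$$
where $\Delta$ and $\Delta'$ are block diagonal with
$$\Delta_v=\sum_{u\ne w}S_{vu}S_{vw}F_{vu}G^{(v)}_{uw}F_{wv},\qquad\Delta'_v=\sum_uF_{vu}\big(G^{(v)}_{uu}-G_{uu}\big)F_{uv}.$$
The sums run over parts other than $v$. The matrices $G$, $\hat G$, $G^{(v)}$ and $M$ have norm at most $1/\eta$. Since $G^{(v)}$ is independent of the signs at $v$,
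$$\mathbb E\|\Delta\|_F^2\le2\sum_{v,u,w}\mathbb E\|F_{vu}G^{(v)}_{uw}F_{wv}\|_F^2\le\frac{2\tau^2}{\eta^2}\sum_{v,w}\|F_{wv}\|_F^2\le\frac{2\tau^2\beta^2N}{\eta^2}.$$

The difference between $G^{(v)}$ and the corresponding submatrix of $G$ has rank at most $N_v$ and norm at most $2/\eta$. Passing to diagonal blocks does not increase the trace norm. So $\Delta_v'$ has trace norm at most $2\tau^2N_v/\eta$. Also $\|\Delta_v'\|\le2\beta^2/\eta$. Hence $\|\Delta'\|_F^2\le4\tau^2\beta^2N/\eta^2$.

By Cauchy–Schwarz, $\|\mathcal S(Y)\|_F\le\beta^2\|Y\|_F$ for all $Y$. Consider the identity
$$\hat G-M=\hat G\big(\mathcal S(\hat G-M)+\Delta+\Delta'\big)M.$$
It shows that $\mathcal E=(\mathbb E\|\hat G-M\|_F^2)^{1/2}$ satisfies $\mathcal E\le\mathcal E/4+4\tau\beta\sqrt N/\eta^3$. Thus $\mathcal E\le\tau\sqrt N$.

Let $\mu_S$ be the uniform measure on the $2n$ numbers $\pm\sigma_l(S\odot F)$. Its Cauchy transform is the normalized trace of the first $n\times n$ corner of $G$. Therefore
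$$\mathbb E\Big|\int\frac{(\mu_S-\mu)(dx)}{z-x}\Big|\le\frac{\mathcal E}{\sqrt n}\le\tau\sqrt{2/\gamma_0}.\tag{11}$$

*Step 2: tails.* We claim that if $\tau$ is small enough in terms of $\beta,\gamma_0,\varepsilon$, then for every $k\ge\varepsilon n/8$ some $S$ satisfies
$$\operatorname{tail}_k(S\odot F)\le\big(1-\Gamma_\gamma(k/n)+\varepsilon/2\big)n .\tag{12}$$
Otherwise, take a sequence of counterexamples with $\tau\to0$. Sum (11) over $z_j=i(2\beta+1/j)$, $j\ge1$, with weights $2^{-j}$. For each counterexample, choose signs for which this weighted sum is at most its expectation.

Both $\mu_S$ and $\mu$ have second moment at most $1$. Along a subsequence, both converge weakly and $k/n$ converges. The two limits have the same Cauchy transform at every $z_j$, so they coincide by the identity theorem.

Both quantile functions converge almost everywhere to that of the common limit, and both are at most $u^{-1/2}$. Bounded convergence on $[\varepsilon/8,1]$ gives
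$$\tfrac1n\operatorname{tail}_k(S\odot F)=\int_{k/n}^1Q_{\mu_S}^2=\int_{k/n}^1Q_\mu^2+o(1).$$
By Lemma 2, the right side is at most $1-\Gamma_\gamma(k/n)+o(1)$. This is a contradiction.

*Step 3: removing the extra assumption.* Take $\beta^2=16/\varepsilon$. The matrix $\mathcal S(I)$ is block diagonal with respect to the parts, and it has trace at most $2n$. So at most $j=\lfloor\varepsilon n/8\rfloor$ of its eigenvalues exceed $\beta^2$.

Let $\operatorname{diag}(\Pi,\Pi')$ be the projection onto the remaining eigenspaces, and put $F'=\Pi F\Pi'$. Then $F'$ satisfies all the assumptions of Step 2. Moreover, $S\odot F'=\Pi(S\odot F)\Pi'$ differs from $S\odot F$ by a matrix of rank at most $j$.

If $k\le\varepsilon n/4$, then $\Gamma_\gamma(k/n)\le\varepsilon$ and there is nothing to prove. Otherwise, apply (12) to $F'$ and $k-j$. The result follows from $\operatorname{tail}_k(S\odot F)\le\operatorname{tail}_{k-j}(S\odot F')$ and the Lipschitz bound on $\Gamma_\gamma$. □

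Item (ii) uses the following known fact. We include a proof modeled on Alon et al. (2012).

**Lemma 3.** *For every $\zeta>0$ there are an integer $m$, a set $\mathcal D\subseteq[m]^2$ with $|\mathcal D|\le\zeta m^2$, and a coloring of $[m]^2\setminus\mathcal D$ with at most $\zeta m^2$ colors, such that $(x,y')\in\mathcal D$ whenever distinct pairs $(x,y)$ and $(x',y')$ have the same color.*

*Proof.* Identify $[m]$ with $\{0,1\}^q$, equipped with the Hamming distance. Let $\mathcal D$ consist of the pairs with $|\operatorname{dist}(x,y)-q/2|\ge q/32$. By Hoeffding's inequality, $|\mathcal D|\le2e^{-q/512}m^2$.

A ball of radius $q/16$ has at most $2^{0.34q}$ points. With that many labels, we can greedily label the points so that distinct points at distance less than $q/16$ have different labels. Color $(x,y)\notin\mathcal D$ by the label of $x$ and the integer vector $x+y$. This uses at most $2^{0.34q}3^q\le m^{1.93}$ colors.

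Distinct pairs of the same color have $x\neq x'$, and so $\operatorname{dist}(x,x')\ge q/16$. Since $x+y=x'+y'$,
$$\operatorname{dist}(x,y')=\operatorname{dist}(x,y)-\operatorname{dist}(x,x')<q/2-q/32 .$$
It remains to take $q$ large. □

**Proof of Item (ii).** Apply Lemma 3 with $\zeta=\frac\delta2\min\{1,\tau^2\}$, and put $\theta=1/(4m^6)$. Call a block row or block column heavy if its energy exceeds $\theta n$. The heavy block rows form row group $0$, and the heavy block columns form column group $0$. Together they contain at most
$$\frac{d_1+d_2}{\theta K}\le\frac{2n}{\gamma_0\theta K}$$
rows and columns. This is at most $\delta n$ when $K\ge K_1:=2/(\gamma_0\theta\delta)$. Let $B$ be the restriction of $W$ to their union. This gives (b).

Assign the other block rows and block columns independently and uniformly to groups $1,\dots,m$. The energy of a superblock in $[m]^2$ has mean at most $n/m^2$. The contributions of two blocks are independent unless the blocks share a block row or block column, so the variance is at most $2\theta n^2$. By Chebyshev's inequality and a union bound, all these energies are at most $2n/m^2$ with probability at least $1-2\theta m^6=1/2$. Fix such an assignment, and mask the superblocks in $\mathcal D$. This gives (a).

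Split the SVD of each unmasked superblock in $[m]^2$. Terms with singular value at most $\tau$ go into $F$, and the others go into $H$. This gives (c).

Each superblock contributes at most $2n/(m^2\tau^2)$ terms to $H$. For a color $\chi$ and an index $l\le2n/(m^2\tau^2)$, let $H_{\chi,l}$ be the sum of the $l$-th such terms over all superblocks of color $\chi$. There are at most $\delta n$ of these matrices. Their orthogonality properties follow from those of the SVD.

Finally, write $S\odot H_{\chi,l}=\sum_eu_ev_e^\top$, where $e$ runs over the superblocks of color $\chi$ and the vectors are padded with zeros. By Lemma 3, every cross term of $(\sum_eu_e)(\sum_ev_e)^\top$ lies in a masked superblock. This gives (d). □

## B PROOF OF THEOREM 2

**Proof of Item (i).** We may assume that $\|W\|_F^2=n$. Put $\gamma_0=\varepsilon^2/4$. If $\gamma<\gamma_0$, then $(1-\varepsilon)\lambda_\gamma\le1$, and low-rank approximation suffices by (1) and (2). So assume $\gamma\ge\gamma_0$.

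By (1), choose $\rho_1\in(0,1/2)$, depending only on $\varepsilon$, such that $\Gamma_\gamma(u)\ge(1-\varepsilon/2)\lambda_\gamma u$ for $u\le2\rho_1$. Set
$$\xi=(\varepsilon\rho_1/12)^2,\qquad\delta=\varepsilon\xi/40,\qquad j=\lfloor\delta n\rfloor .$$
Take $\tau$ from Theorem 1(i) with accuracy $\delta$, and then $K_1$ from Theorem 1(ii). Let $K\ge K_0:=\max\{K_1,1/\rho_1\}$, and write $W=D+B+F+H$. Theorem 1(i) applies to $F$ with the superblock partition.

*Case 1: $r\ge\xi n/4$.* Let $k=r-2j\ge0$, and take signs $S$ for $F$ and $k$. Let $L$ be the sum of a best rank-$k$ approximation of $S\odot F$, the matrix $S\odot B$, and the $T$ matrices of rank at most one from (d). Then $\operatorname{rank}L\le r$.

Let $A$ be $0$ on the masked superblocks and equal to $S$ elsewhere. Then
$$\|W-A\odot L\|_F^2\le\|D\|_F^2+\operatorname{tail}_k(S\odot F)\le\big(1-\Gamma_\gamma(\rho)+10\delta\big)n .$$
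This suffices, since $10\delta=\varepsilon\xi/4\le\varepsilon\rho\le\varepsilon\Gamma_\gamma(\rho)$.

*Case 2: $r<\xi n/4$ and $\|H\|_F^2\ge\xi n$.* Let $Z$ be the sum of the $\min\{r,T\}$ matrices $H_t$ of largest Frobenius norm. By (d), $Z$ is a ZipMoE-I matrix with weights in $\{0,1\}$, and $\|W-Z\|_F^2=n-\|Z\|_F^2$. Moreover,
$$\|Z\|_F^2\ge\min\{\xi n,\ \xi r/\delta\}\ge4r\ge\Gamma_\gamma(\rho)n .$$

*Case 3: $r<\xi n/4$ and $\|H\|_F^2<\xi n$.* Let $k=\lceil\rho_1n\rceil$. Since $n\ge K\ge1/\rho_1$, we have $r\le k\le2\rho_1n$. Take signs $S$ for $F$ and $k-j$. As $\operatorname{rank}(S\odot B)\le j$ and $\|D+H\|_F^2\le2\xi n$,
$$\operatorname{tail}_k(S\odot W)^{1/2}\le\operatorname{tail}_{k-j}(S\odot F)^{1/2}+\sqrt{2\xi n}.$$
Square this inequality, and use $\|F\|_F^2\le n$ and $5\delta+2\sqrt{2\xi}+2\xi\le6\sqrt\xi=\varepsilon\rho_1/2$. We obtain
$$\operatorname{top}_k(S\odot W)\ge\Gamma_\gamma(k/n)n-\varepsilon\rho_1n/2\ge(1-\varepsilon)\lambda_\gamma k .$$
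Since $r\le k$, it follows that
$$\operatorname{top}_r(S\odot W)\ge(1-\varepsilon)\lambda_\gamma r\ge(1-\varepsilon)\Gamma_\gamma(\rho)n.$$
Take $A=S$, and let $L$ be a best rank-$r$ approximation of $S\odot W$. □

**Proof of Item (ii).** The lower bound on the captured energy follows from Item (i), Equation (1) and the inclusions between the variants.

For the upper bound, let $\mathcal Z$ be the set of ZipMoE-X matrices of unit Frobenius norm. The class is closed under scaling, so
$$\|W\|_F^2-R_{\text{NM-X}}(W)=\sup_{Z\in\mathcal Z}\langle W,Z\rangle^2 .$$
Let $G$ be a $d_2\times d_1$ standard Gaussian matrix, and put $w=\sqrt{rd_1}+\sqrt{rd_2}$. We will show that
$$\mathbb E\sup_{Z\in\mathcal Z}\langle G,Z\rangle\le(1+o(1))w .\tag{13}$$
Since $\mathbb E\|G\|_F=(1-o(1))\sqrt{d_1d_2}$ and $w^2/(d_1d_2)=\lambda_\gamma r/n$, some realization of $G$ is then the required target.

Put $p=d_2/K$ and $q=d_1/K$. Eventually $r\le\min\{p,q\}$. Every $Z\in\mathcal Z$ then has blocks $O_iC_{ij}O_j'^\top$, where $O_i\in\mathbb R^{p\times r}$ and $O'_j\in\mathbb R^{q\times r}$ have orthonormal columns. The core $C$ lies in the set $\mathcal C$ of $Kr\times Kr$ ZipMoE-X matrices of unit Frobenius norm. For any $C\in\mathbb R^{Kr\times Kr}$, define
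$$f_C(G)=\max_{O,O'}\sum_{i,j}\langle G_{ij},O_iC_{ij}O_j'^\top\rangle .$$
This is a seminorm in $C$, and it is $\|C\|_F$-Lipschitz in $G$.

*Step 1: a fixed core.* We use the following combination of Theorem 1.2, Lemma 2.4 (Lehner's formula) and Lemma 2.5 of Bandeira et al. (2023). Let $X=\sum_eg_eJ_e$, where the $g_e$ are independent standard Gaussians and the $J_e$ are symmetric of size $N\ge2$. Let $v^2$ be the operator norm of the covariance matrix of the entries of $X$. If some $Y\succ0$ satisfies $Y^{-1}+\mathbb E[XYX]\preceq I$, then
$$\mathbb E\|X\|\le1+O\big(v^{1/2}\log^{3/4}N\big),\tag{14}$$
with a universal implied constant.

Let $\|C\|_F=1$. Let $X=\left(\begin{smallmatrix}0&\Xi\\\Xi^\top&0\end{smallmatrix}\right)$, where $\Xi$ has blocks $G_{ij}\otimes C_{ij}$. Put $Y=\operatorname{diag}(yI,y'I)$, with $y=\sqrt{Kr/p}$ and $y'=\sqrt{Kr/q}$. Then $\Lambda=Y^{-1}+\mathbb E[XYX]$ is block diagonal, with blocks $I_p\otimes\Lambda_i$ and $I_q\otimes\Lambda'_j$, where
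$$\Lambda_i=y^{-1}I+qy'\sum_jC_{ij}C_{ij}^\top,\qquad\Lambda_j'=y'^{-1}I+py\sum_iC_{ij}^\top C_{ij}.$$

Let $x$ stack the row-wise vectorizations of all $O_i$ and $O_j'$. Then $x^\top Xx$ is twice the sum in the definition of $f_C$, and
$$x^\top\Lambda x=Kr/y+qy'+Kr/y'+py=2w .$$
Hence $f_C(G)\le w\|\tilde X\|$, where $\tilde X=\Lambda^{-1/2}X\Lambda^{-1/2}$.

The matrix $\tilde X$ satisfies the hypothesis of (14) with $\Lambda^{1/2}Y\Lambda^{1/2}$ in place of $Y$. Its coefficient matrices, one for each entry of $G$, have disjoint supports. Therefore
$$v^2=2\max_{i,j}\|\Lambda_i^{-1/2}C_{ij}\Lambda_j'^{-1/2}\|_F^2\le2y'\max_{i,j}\operatorname{tr}(\Lambda_i^{-1}C_{ij}C_{ij}^\top)\le\frac{2r}q\le\frac{2Kr}n .$$
The size of $\tilde X$ is at most $2d^2$, and $Kr\log^3d=o(n)$. So there is $w'=(1+o(1))w$ such that $\mathbb Ef_C\le w'\|C\|_F$ for all $C\in\mathbb R^{Kr\times Kr}$.

By Gaussian concentration, every finite set $\mathcal T$ of such matrices with Frobenius norms at most $t$ satisfies
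$$\mathbb E\max_{C\in\mathcal T}f_C\le t\big(w'+\sqrt{2\log|\mathcal T|}\big).\tag{15}$$

*Step 2: covering the cores.* The set $\mathcal C$ lies in the image of a polynomial map of degree at most $4$ in $m=2Kr^2+P$ variables. By assumption, $m=o(w^2)$.

Suppose that $J$ points of $\mathcal C$ have pairwise distances at least $t\in(0,1]$. A Gaussian hyperplane through the origin separates any given pair with probability at least $t/\pi$. By a union bound, some $h=m+\lceil(2\pi/t)\log J\rceil$ hyperplanes avoid all the points and separate all the pairs.

Warren's theorem (Warren, 1968) states that $h\ge m$ real polynomials of degree at most $4$ in $m$ variables realize at most $(16eh/m)^m$ sign vectors in $\{\pm1\}^h$. Thus $u=(\log J)/m$ satisfies $u\le\log\big(16e(2+2\pi u/t)\big)$. It follows that
$$\log J=O\big(m\log(2/t)\big).\tag{16}$$

*Step 3: chaining.* Fix $\zeta\in(0,1)$. For $l\ge0$, let $\mathcal C_l$ be a maximal $\zeta2^{-l}$-separated subset of $\mathcal C$. Every $C\in\mathcal C$ can be written as
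$$C=C_0+\sum_{l\ge1}(C_l-C_{l-1}),\qquad C_l\in\mathcal C_l,\qquad\|C_l-C_{l-1}\|_F\le3\zeta2^{-l}.$$
There are at most $|\mathcal C_l||\mathcal C_{l-1}|$ possible increments at level $l$. Subadditivity, (15) and (16) give
$$\mathbb E\sup_{C\in\mathcal C}f_C\le(1+3\zeta)w'+O\big(\sqrt{m\log(2/\zeta)}\big)=(1+3\zeta+o(1))w .$$
Since $\zeta$ is arbitrary, (13) follows. □

**Proof of Item (iii).** Normalize $\|W\|_F^2=d$, and write $d-R_{\text{NM-I}}(W)=rg$. By (2), $g\ge1$. Taking the mixing matrix to be a sign matrix $S$, or the matrix of a permutation $\pi$, gives
$$\operatorname{top}_r(S\odot W)\le rg,\qquad\sum_i\operatorname{top}_r(W_{i\pi(i)})\le rg .\tag{17}$$

For uniform random signs, $\mathbb E[(S\odot W)(S\odot W)^\top]$ is block diagonal with blocks $\sum_jW_{ij}W_{ij}^\top$. By (17) and convexity, its $r$ largest eigenvalues sum to at most $rg$. Hence fewer than $r$ of its eigenvalues exceed $g$, and these sum to at most $rg$. Let $\Pi$ be the block diagonal projection onto the other eigenspaces. Define $\Pi'$ in the same way from $W^\top$.

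The matrix $W'=\Pi W\Pi'$ still satisfies (17). Moreover,
$$E:=\|W'\|_F^2\ge d-2rg,\qquad \Phi_i:=\sum_jW'_{ij}W_{ij}'^\top\preceq gI,\qquad \Psi_j:=\sum_iW_{ij}'^\top W'_{ij}\preceq gI .$$
In particular, $\|W'_{ij}\|^2\le g$ and $\|S\odot W'\|^2\le Kg$.

Write $\|Y\|_4^4=\sum_l\sigma_l^4(Y)$. Every matrix $Y$ satisfies
$$\|Y\|_4^4\le\big(\|Y\|^2+\|Y\|_F^2/r\big)\operatorname{top}_r(Y).$$
Applied to $S\odot W'$, this gives $\|S\odot W'\|_4^4\le Krg^2+gE$.

Next apply it to each block. The $K$ cyclic permutations in (17) give $\sum_{i,j}\operatorname{top}_r(W'_{ij})\le Krg$. The array $\|W'_{ij}\|_F^2$ has row and column sums at most $gd/K$. By Birkhoff's theorem, it is entrywise at most $gd/K$ times a convex combination of permutation matrices. So (17) yields
$$\sum_{i,j}\|W'_{ij}\|_4^4\le Krg^2+g^2d/K .$$

Expanding the fourth moment over the random signs, and then using Cauchy–Schwarz, gives
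$$\mathbb E\|S\odot W'\|_4^4+\sum_{i,j}\|W'_{ij}\|_4^4=\sum_i\operatorname{tr}\Phi_i^2+\sum_j\operatorname{tr}\Psi_j^2\ge2E^2/d .$$
Thus $x=E/(gd)$ satisfies $2x^2\le x+1/K+2K\rho$. Since $x\ge1/g-2\rho$,
$$\frac1g\le2\rho+\frac{1+\sqrt{1+8/K+16K\rho}}4 .$$
The captured fraction of the energy is $\rho g$, which proves the claim. □
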